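\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof\\ for Generalized Myriad Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized myriad filter of Laus, Pierre and Steidl converges from every
starting point to the joint maximum likelihood estimate of the location and the
scale of a Cauchy distribution. We give a short, self-contained proof of this
theorem. First, we use one orthogonal projection to show that each step reduces
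an explicit measure of the error by a fixed factor. This proves convergence and
uniqueness of the estimate together, and it adds a linear rate which is
independent of the starting point. Second, we obtain the same result for the
fast version of the filter by expanding this projection in another basis.
\end{abstract}

\section{Introduction}

Myriad filters remove impulsive noise by fitting a Cauchy distribution to
weighted samples. The \emph{generalized myriad filter} (GMF) of Laus, Pierre and
Steidl~\cite{LPS18} is a fixed point iteration for the maximum likelihood (ML)
estimate of both parameters of this distribution. Their main result
\cite[Theorem~4.1]{LPS18} states that it converges globally to the unique
minimizer of the negative log-likelihood function $L$, provided that every
weight is less than $\frac12$.

The proof in~\cite{LPS18} has four parts. Uniqueness of the critical point is
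derived from the Hessian computation of Copas~\cite{Cop75} and the implicit
function theorem. Then $L$ is shown to decrease along the iterates. Their
boundedness is referred to a separate study of the iteration with fixed
location, and a subsequence argument identifies the limit. Laus and
Steidl~\cite{LS19} extended the filter to Student-$t$ distributions, again with
separate proofs of uniqueness and convergence, and related it to an algorithm of
Kent, Tyler and Vardi~\cite{KTV94}. Geodesic convexity of $L$ in the hyperbolic
plane~\cite{AMR05,Sev23} shortens the first of the four parts, but the iteration
still has to be analyzed afterwards.

The work closest to ours is that of Okamura and Otobe~\cite{OO21}. They fix any
minimizer and show by the Schwarz lemma that a certain holomorphic map moves all
other points closer to it. This gives uniqueness and linear convergence, with a
factor depending on the starting point. Their map amounts to two steps of the
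\emph{fast} GMF of~\cite{LPS18} with equal weights. See~\cite{AY97} for a
related iteration on the disk. The argument relies on holomorphy, so it does not
cover the GMF itself.

In this paper, we keep the plan of~\cite{OO21} and replace the Schwarz lemma by
Pythagoras' theorem. The resulting inequality applies to both filters. Once a
minimizer is known to exist, it takes the place of all four parts above: we need
no Hessian or convexity, no descent property of $L$, no a priori bound on the
iterates and no subsequences.

\medskip
\textbf{Outline of the paper}:
Section~\ref{sec:ML} provides two lemmas on the ML problem. The convergence
theorem for the GMF is stated in Section~\ref{sec:gmf}. Section~\ref{sec:fast}
adds the fast GMF and an explicit rate, and Section~\ref{sec:concl} concludes.
The complete proof of the main theorem is formed by Appendices~\ref{app:ML}
and~\ref{app:gmf}, while Appendix~\ref{app:fast} treats the additions.

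\section{The ML Function of the Cauchy Distribution}\label{sec:ML}

Throughout the paper we fix real samples and weights with
\[
x_1<\ldots<x_n,\qquad n\ge3,\qquad 0<w_j<\tfrac12,\qquad \sum_{j=1}^n w_j=1,
\]
and we write $\E[f]\coloneqq\sum_{j=1}^n w_jf(x_j)$ for a function $f$ of $x$.
As in McCullagh~\cite{McC96}, the location $a\in\R$ and the scale $\gamma>0$ are
combined into a point $z=a+\ii\gamma$ of the upper half-plane~$\HH$. The Cauchy
density is then $\gamma/(\pi|x-z|^2)$, and the function to be minimized is
\[
L(z)\coloneqq\E\bigl[\log|x-z|^2\bigr]-\log\gamma .
\]
With the quantities
\[
S_0(z)\coloneqq\E\Bigl[\frac{\gamma^2}{|x-z|^2}\Bigr]\in(0,1),\qquad
S_1(z)\coloneqq\E\Bigl[\frac{\gamma(x-a)}{|x-z|^2}\Bigr]
\]
from~\cite{LPS18}, we have $\gamma\,\partial_aL=-2S_1$ and
$\gamma\,\partial_\gamma L=2S_0-1$. Hence the critical points of $L$ are the
solutions of $S_0=\frac12$, $S_1=0$. The usual coercivity argument shows that
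there is at least one.

\begin{lemma}\label{lem:exist}
The function $L$ attains its minimum on $\HH$.
\end{lemma}

We fix any minimizer $\hat z=\hat a+\ii\hat\gamma$ and measure the error by
\[
V(z)\coloneqq\frac{|z-\hat z|^2}{\gamma\hat\gamma}
=\frac{(a-\hat a)^2+(\gamma-\hat\gamma)^2}{\gamma\hat\gamma}.
\]
Note that $V(z)\to0$ forces first $\gamma\to\hat\gamma$ and then $a\to\hat a$.
The substitution
\begin{equation}\label{eq:subst}
x_j\mapsto(x_j-\hat a)/\hat\gamma,\qquad z\mapsto(z-\hat a)/\hat\gamma
\end{equation}
preserves $S_0$, $S_1$ and $V$, shifts $L$ by a constant and moves $\hat z$ to
$\ii$. Such a normalization is customary for M-estimators of scatter,
see~\cite{Tyl87,KT88}. For $\hat z=\ii$ we have
\begin{equation}\label{eq:V}
1+|z|^2=\gamma\bigl(2+V(z)\bigr),
\end{equation}
and the three equations $S_0(\ii)=\frac12$, $S_1(\ii)=0$, $\E[1]=1$ say that
\begin{equation}\label{eq:crit}
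2\,\E\Bigl[\frac{c_0+c_1x+c_2x^2}{1+x^2}\Bigr]=c_0+c_2
\qquad\text{for all }c_0,c_1,c_2\in\C .
\end{equation}

Each $z\in\HH$ defines an inner product
\[
\langle f,g\rangle_z\coloneqq\E\Bigl[\frac{f\,\bar g}{|x-z|^2}\Bigr]
\]
with norm $\|\cdot\|_z$ on the complex functions on $\{x_1,\ldots,x_n\}$. Let
$\Pi_k$ denote the complex polynomials of degree at most $k$. Since $n\ge3$, the
elements of $\Pi_1$ and $\Pi_2$ are determined by their values at the samples.
The following lemma is Bessel's inequality with a remainder, applied to the
point evaluation at $\ii$, as is familiar from reproducing kernels.

\begin{lemma}\label{lem:key}
Let $\hat z=\ii$. There is a constant $\kappa\in(0,\frac12)$, depending only on
the samples and the weights, such that for every $z=a+\ii\gamma\in\HH$ and every
basis $e_1,e_2$ of $\Pi_1$ with $\langle e_1,e_2\rangle_z=0$,
\begin{equation}\label{eq:key}
\frac{|e_1(\ii)|^2}{\|e_1\|_z^2}+\frac{|e_2(\ii)|^2}{\|e_2\|_z^2}
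\le2\gamma\bigl(2+(1-\kappa)V(z)\bigr).
\end{equation}
\end{lemma}

\section{Convergence of the Generalized Myriad Filter}\label{sec:gmf}

Algorithm~\ref{alg:gmf} recalls the GMF~\cite[Algorithm~1]{LPS18}. It is well
defined because $0<S_0<1$. Its connection with Lemma~\ref{lem:key} is that the
new location $a_{r+1}$ is exactly the number for which $1$ and $x-a_{r+1}$ are
orthogonal with respect to $\langle\cdot,\cdot\rangle_{z_r}$.

\begin{algorithm}[!ht]
\caption{Generalized Myriad Filter (GMF)}\label{alg:gmf}
\begin{algorithmic}
\State \textbf{Input:} samples $x_j$ and weights $w_j$ as in Section~\ref{sec:ML}
\State \textbf{Initialization:} any $z_0=a_0+\ii\gamma_0\in\HH$
\For{$r=0,1,\ldots$}
\State $\displaystyle
a_{r+1}\coloneqq a_r+\gamma_r\frac{S_1(z_r)}{S_0(z_r)},\qquad
\gamma_{r+1}\coloneqq\gamma_r\sqrt{\frac{1-S_0(z_r)}{S_0(z_r)}},\qquad
z_{r+1}\coloneqq a_{r+1}+\ii\gamma_{r+1}$
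\EndFor
\end{algorithmic}
\end{algorithm}

The main theorem contains Theorems~3.1 and~4.1 of~\cite{LPS18}. Here and below,
$\kappa$ is the constant of Lemma~\ref{lem:key} for the samples normalized
by~\eqref{eq:subst}.

\begin{theorem}\label{thm:gmf}
The minimizer $\hat z$ is the only critical point of $L$. For every $z_0\in\HH$,
the iterates of Algorithm~\ref{alg:gmf} satisfy
\begin{equation}\label{eq:rate}
V(z_{r+1})\le(1-\kappa)V(z_r),\qquad r=0,1,\ldots,
\end{equation}
and therefore converge to $\hat z$.
\end{theorem}

\section{The Fast Filter and the Rate of Convergence}\label{sec:fast}

The fast GMF~\cite[Algorithm~4]{LPS18} uses the update
\begin{equation}\label{eq:fast}
a_{r+1}\coloneqq a_r+\gamma_r\frac{S_1}{S_0^2+S_1^2},\qquad
\gamma_{r+1}\coloneqq\gamma_r\Bigl(\frac{S_0}{S_0^2+S_1^2}-1\Bigr),
\end{equation}
with $S_0$ and $S_1$ evaluated at $z_r$. This update makes $x-z_r$ and
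$x-\bar z_{r+1}$ orthogonal. Thus Lemma~\ref{lem:key} also yields
\cite[Theorem~5.4]{LPS18}, in the following stronger form.

\begin{theorem}\label{thm:fast}
For every $z_0\in\HH$, the iterates~\eqref{eq:fast} stay in $\HH$, satisfy
$V(z_{r+1})\le(1-2\kappa)V(z_r)$, and therefore converge to $\hat z$.
\end{theorem}

Neither theorem requires the value of $\kappa$, but an admissible value is easy
to compute.

\begin{lemma}\label{lem:kappa}
One can take $\kappa=\frac18(1-|\mu|^2)$, where
$\mu\coloneqq\E\bigl[(x-\hat z)^2/(x-\overline{\hat z})^2\bigr]$ satisfies
$|\mu|<1$.
\end{lemma}

\begin{remark}
For equal weights, $|\mu|$ appears in \cite[Remark~3.5]{OO21} as the modulus of
the derivative of the conjugated update~\eqref{eq:fast} at $\hat z$. Linear
rates for Tyler's iteration were obtained from strong geodesic convexity
in~\cite{FM20}. Our factors $1-\kappa$ and $1-2\kappa$ hold on all of $\HH$; we
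do not claim that they are optimal.
\end{remark}

\section{Conclusions}\label{sec:concl}

A step of either generalized myriad filter constructs an orthogonal basis of the
affine functions. Expanding one projection in this basis bounds the new error by
a fixed fraction of the old one, from which uniqueness and global linear
convergence follow. It remains to be seen whether the multivariate filter
of~\cite{LS19} can be handled equally directly.

\appendix

\section{Appendix: Proofs for Section~\ref{sec:ML}}\label{app:ML}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exist}}]
Let $d\coloneqq\min_j(x_{j+1}-x_j)$. Given $z\in\HH$, let $x_k$ be a sample
nearest to $z$ and put $\rho\coloneqq\min_{j\ne k}|x_j-z|$. Then
$\rho\ge|x_k-z|\ge\gamma$, and $\rho\ge d/2$ by the triangle inequality. Hence
\[
L(z)\ge2w_k\log\gamma+2(1-w_k)\log\rho-\log\gamma
\ge\log\rho+\bigl(1-2\max_jw_j\bigr)\log\frac\rho\gamma .
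\]
Both terms on the right are bounded from below, and $\max_jw_j<\frac12$. So
$\rho$ and $\rho/\gamma$ are bounded on each sublevel set of $L$. On such a set,
$z$ is therefore bounded and $\gamma$ is bounded away from zero. Since $L$ is
continuous, its sublevel sets are compact and the minimum is attained.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:key}}]
Since $n\ge3$, the Hermitian form $\E[|q|^2/(1+x^2)^2]$ is positive definite on
the finite-dimensional space $\Pi_2$. So we can choose $\kappa\in(0,\frac12)$
with
\begin{equation}\label{eq:kappa}
\E\Bigl[\frac{|q|^2}{(1+x^2)^2}\Bigr]\ge\frac\kappa2\,|q(\ii)|^2
\qquad\text{for all }q\in\Pi_2 .
\end{equation}
\begin{enumerate}
\item Fix $z\in\HH$ and consider on the samples the function
\[
\varphi(x)\coloneqq\frac{2|x-z|^2}{1+\ii x}.
\]
By~\eqref{eq:crit} we have, for all $e\in\Pi_1$,
\[
\langle e,\varphi\rangle_z=2\,\E\Bigl[\frac{e(x)(1+\ii x)}{1+x^2}\Bigr]=e(\ii),
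\qquad
\|\varphi\|_z^2=4\,\E\Bigl[\frac{|x-z|^2}{1+x^2}\Bigr]=2(1+|z|^2).
\]
Let $p$ be the orthogonal projection of $\varphi$ onto $\Pi_1$. By the first
identity, the left-hand side of~\eqref{eq:key} equals $\|p\|_z^2$. By the second
one, \eqref{eq:V} and Pythagoras' theorem,
\[
\|p\|_z^2=2\gamma\bigl(2+V(z)\bigr)-\|\varphi-p\|_z^2 .
\]
\item It remains to bound the last term. We have $\varphi-p=q/(1+\ii x)$ with
\[
q(x)\coloneqq2(x-z)(x-\bar z)-(1+\ii x)p(x)\in\Pi_2,\qquad
|q(\ii)|=2\,|z-\ii|\,|z+\ii| .
\]
Using in turn the Cauchy--Schwarz bound $|x-z|^2\le(1+x^2)(1+|z|^2)$,
then~\eqref{eq:kappa}, and finally $|z+\ii|^2\ge1+|z|^2$, we get
\[
\|\varphi-p\|_z^2=\E\Bigl[\frac{|q|^2}{(1+x^2)|x-z|^2}\Bigr]
\ge\frac{\kappa\,|q(\ii)|^2}{2(1+|z|^2)}
\ge2\kappa|z-\ii|^2=2\kappa\gamma V(z).\qedhere
\]
\end{enumerate}
\end{proof}

\section{Appendix: Proof for Section~\ref{sec:gmf}}\label{app:gmf}

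\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gmf}}]
The update commutes with~\eqref{eq:subst}, so we may assume $\hat z=\ii$. Let
$z=a+\ii\gamma$ and $z_+=a_++\ii\gamma_+$ be consecutive iterates, and evaluate
$S_0,S_1$ at $z$.
\begin{enumerate}
\item The basis $e_1=1$, $e_2=x-a_+$ is orthogonal, since
$\langle e_2,e_1\rangle_z=S_1/\gamma-(a_+-a)S_0/\gamma^2=0$. In particular,
$a_+$ is the constant closest to $x$. Thus
\[
\|e_1\|_z^2=\frac{S_0}{\gamma^2}=\frac{1-S_0}{\gamma_+^2},\qquad
\|e_2\|_z^2\le\|x-a\|_z^2=1-S_0 .
\]
Now Lemma~\ref{lem:key}, identity~\eqref{eq:V} for $z_+$, and
$S_0(1-S_0)\le\frac14$ give
\[
2\gamma\bigl(2+(1-\kappa)V(z)\bigr)
\ge\frac{\gamma_+^2+1+a_+^2}{1-S_0}
=\frac{\gamma\bigl(2+V(z_+)\bigr)}{\sqrt{S_0(1-S_0)}}
\ge2\gamma\bigl(2+V(z_+)\bigr).
\]
This is~\eqref{eq:rate}. Hence $V(z_r)\to0$ and $z_r\to\hat z$.
\item If $z$ is any critical point of $L$, then $S_0=\frac12$ and $S_1=0$, so
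$z_+=z$. By~\eqref{eq:rate} we get $V(z)=0$, that is, $z=\hat z$.\qedhere
\end{enumerate}
\end{proof}

\section{Appendix: Proofs for Section~\ref{sec:fast}}\label{app:fast}

The update~\eqref{eq:fast} also commutes with~\eqref{eq:subst}, and $\mu$ is
invariant under this substitution. So we again assume $\hat z=\ii$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fast}}]
Let $z\in\HH$ and $c\coloneqq\gamma/(S_1+\ii S_0)$. Then $\E[1/(x-z)]=1/c$, and
\eqref{eq:fast} reads $\bar z_+=z+c$. For $e_1=x-z$ and $e_2=x-\bar z_+=e_1-c$
we obtain
\[
\|e_1\|_z^2=1,\qquad
\langle e_2,e_1\rangle_z=1-c\,\E\Bigl[\frac1{x-z}\Bigr]=0,\qquad
\|e_2\|_z^2=\|c\|_z^2-1=\frac{S_0}{S_0^2+S_1^2}-1=\frac{\gamma_+}\gamma .
\]
In particular, $\gamma_+>0$. Since $|e_1(\ii)|^2=\gamma V(z)$ and
$|e_2(\ii)|^2=\gamma_+(4+V(z_+))$, inequality~\eqref{eq:key} divided by $\gamma$
becomes $V(z)+4+V(z_+)\le4+2(1-\kappa)V(z)$, which is the assertion.
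\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:kappa}}]
The function $u\coloneqq(x-\ii)/(x+\ii)$ satisfies $|u|=1$ and $\E[u^2]=\mu$,
and $\E[u]=0$ by~\eqref{eq:crit}. It takes $n\ge3$ distinct values, so $u^2$ is
not constant and $|\mu|<1$. Write $q\in\Pi_2$ as
$q=A(x+\ii)^2+B(1+x^2)+C(x-\ii)^2$. Then $|q(\ii)|^2=16|A|^2$ and
\[
\E\Bigl[\frac{|q|^2}{(1+x^2)^2}\Bigr]=\E\bigl[|A\bar u+B+Cu|^2\bigr]
=(1-|\mu|^2)|A|^2+|B|^2+|C+A\bar\mu|^2 .
\]
Hence~\eqref{eq:kappa} holds with $\kappa=\frac18(1-|\mu|^2)$.
\end{proof}

\end{document}
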